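# Scaling laws for the target controllability of deterministic scale-free networks, hierarchical products and Cayley trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum number of independent inputs needed to control a small random fraction $f$ of the $N$ nodes of a large self-similar network, where each input may be wired to several nodes. For the deterministic scale-free network with branching number $b\ge3$, and link weights depending only on the generation, this number has order $Nf^{\alpha}/\sqrt{\ln(1/f)}$ with $\alpha=\ln(2b+1)/\ln b$. For $b=2$ it has order $Nf^2$. For the iterated hierarchical product of any connected rooted graph with positive link weights, an explicit inequality separates two regimes: either the same law holds with an explicit exponent $\alpha\in(1,2)$, or $O(Nf^2)$ inputs suffice. For unweighted Cayley trees the number is asymptotic to $(\pi^2/3)Nf/\log_{b-1}^2(1/f)$. With generic link weights, both the scale-free networks and the Cayley trees need only order $Nf^2$ inputs. Thus the robustness of their full controllability to link weights does not extend to target control.

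**PACS.** 89.75.-k Complex systems – 02.30.Yy Control theory

## 1 Introduction

A basic question about a networked system is how many independent signals are required to steer it. Liu et al. [1] answered it for directed networks with generic weights by means of maximum matchings. For prescribed weights, Yuan et al. [2] showed that the answer $N_D$ is the largest geometric multiplicity of an eigenvalue of the coupling matrix. This exact controllability theory has been applied to fractal networks [3], and by Xu et al. [4] to the deterministic scale-free network (DSFN) of Barabási et al. [5] and to Cayley trees. In these two families $N_D$ equals the multiplicity of the eigenvalue $0$ and does not depend on the link weights. Xu et al. closed by asking for the target control of such networks, in which only a chosen set of nodes has to be steered.

Gao et al. [6] studied how the cost of target control varies with the fraction $f$ of targets, using a greedy algorithm for generic weights. Later work established hardness results for the structural problem [7], and solved it for undirected [8] and generically diagonalizable [9] networks. For prescribed weights there are spectral tests for a given input matrix [10,11]. Generic weights destroy the spectral degeneracy of a self-similar network, and the tests do not minimize over inputs. To our knowledge, the dependence of the optimum on $f$ has not been determined for these networks.

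In this paper we determine this dependence for small $f$ and large networks; Table 1 lists the results. As in references [2,4], we count independent inputs and allow each to act on several nodes. For the DSFN with $b\ge3$ and for Cayley trees, the eigenvalue $0$ accounts for a vanishing part of the cost. The cost comes from many eigenvalues acting together. For the DSFN, this produces a non-integer exponent. We derive the same kind of law for iterated hierarchical products of an arbitrary connected, positively weighted generator, whenever an explicit inequality holds. The main difficulty is the upper bound, which must cover every set of eigenvalues. It rests on a rank inequality for recursively built eigenvectors.

**Table 1.** Inputs per node $n_D(f)$, for small $f$ and sufficiently many generations. The numbers $m(a)$, their mean $\bar m$, and $q$ are defined in Section 4 for a generator with $K$ nodes.

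| Network | $n_D(f)$ | Exponent |
|---|---|---|
| Unweighted DSFN, $b=2$ | $\asymp f^2$ | |
| Unweighted DSFN, $b\ge3$ | $\asymp f^\alpha/\sqrt{\ln(1/f)}$ | $b^\alpha=2b+1$ |
| Hierarchical product, $\bar m>q$ | $\asymp f^\alpha/\sqrt{\ln(1/f)}$ | $\sum_a m(a)^{\alpha-1}=Kq$ |
| Hierarchical product, $\bar m\le q$ | $O(f^2)$ | |
| Unweighted Cayley tree, $b\ge3$ | $\sim\frac{\pi^2}{3}f/\log_{b-1}^2(1/f)$ | |
| DSFN or Cayley tree, generic weights | $\asymp f^2$ | |

Section 2 sets up the problem and proves a general criterion for the scaling law. Sections 3, 4 and 5 treat the three families. Section 6 discusses link weights and the questions that remain.

## 2 Exact target controllability theory

Consider an undirected network of $N$ nodes with dynamics

$$\dot{\mathbf x}=A\mathbf x+B\mathbf u,\tag{1}$$

where $A$ is real and symmetric. A set $T$ of nodes is *controllable* if its states can be driven to arbitrary values. Equivalently, the column space of $[B,AB,\dots,A^{N-1}B]$, restricted to $T$, is all of $\mathbb R^T$. Let $N_D(T)$ be the least number of columns of a real matrix $B$ that makes $T$ controllable.

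For a set $\Lambda$ of distinct eigenvalues, let $E_\Lambda$ be the sum of their eigenspaces. For a set $X$ of nodes, let $r_\Lambda(X)$ be the dimension of the restriction of $E_\Lambda^\perp$ to $X$. This is also the rank of the projections onto $E_\Lambda^\perp$ of the unit vectors $e_v$, $v\in X$. Put

$$\kappa_\Lambda(X)=|X|-r_\Lambda(X)=\dim(E_\Lambda\cap\mathbb R^X).$$

Our starting point is a direct consequence of Rado's theorem [12]. In its defect form, the theorem says that for subspaces $U_1,\dots,U_n$ the largest dimension spanned by a choice of vectors $u_i\in U_i$ is $\min_J\big(|J|+\dim\sum_{i\notin J}U_i\big)$. With $p$ inputs, the reachable space is spanned by the projections of the columns of $B$ onto the eigenspaces. These projections can be any $p$ vectors from each eigenspace. Apply the theorem to $p$ copies of each eigenspace restricted to $T$. The largest controllable dimension is then $\min_\Lambda\big(p|\Lambda|+r_\Lambda(T)\big)$, and so

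$$N_D(T)=\max_{\Lambda\ne\emptyset}\left\lceil\frac{\kappa_\Lambda(T)}{|\Lambda|}\right\rceil.\tag{2}$$

When $T$ contains all nodes, this is the formula of reference [2].

From now on, each node belongs to $T$ independently with probability $f$. Define

$$n_D(f)=\max_{\Lambda\ne\emptyset}\frac{\mathbb E\,\kappa_\Lambda(T)}{N|\Lambda|}.\tag{3}$$

Changing the status of one node changes $\kappa_\Lambda(T)$ by at most one. By McDiarmid's inequality [13], a deviation of $|\Lambda|\sqrt{N\ln N}$ from the mean has probability at most $2N^{-2|\Lambda|^2}$. There are at most $N^\ell$ sets $\Lambda$ of size $\ell$. Hence, with probability at least $1-4/N$,

$$|N_D(T)-Nn_D(f)|\le\sqrt{N\ln N}+1.\tag{4}$$

It therefore suffices to study $n_D(f)$.

Our networks are indexed by a generation number $g$. Estimates of $n_D(f)$ written with $\asymp$ or $O$ hold for $0<f\le f_0$ and $g\ge C\ln(1/f)$. Here $f_0$, $C$ and the implied constants depend only on the branching number or the generator.

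We need two lemmas. The first turns a deterministic rank bound into a bound for random targets. Its proof exposes the targets one at a time, as is customary for erasure codes (see, e.g., [14]).

**Lemma 1.** *Suppose that $c>0$, $M(v)>0$ for all nodes $v$, and $r_\Lambda(X)\ge c\sum_{v\in X}1/M(v)$ for all $X$. Then*

$$\mathbb E\,\kappa_\Lambda(T)\le(1+1/c)\,f\sum_v\min\{1,fM(v)\}.$$

*Proof.* Order the nodes by non-increasing $M$. Let $Z_v=1$ if the projection of $e_v$ onto $E_\Lambda^\perp$ lies in the span of the projections of the earlier targets, and $Z_v=0$ otherwise. Then $\kappa_\Lambda(T)=\sum_{v\in T}Z_v$, and $Z_v$ is independent of the event $v\in T$.

For an initial segment $I$ of the order, the nodes of $I$ with $Z_v=1$ have rank at most $|T\cap I|$. Thus $c\sum_{v\in I}Z_v/M(v)\le|T\cap I|$. The function $F=\min\{M,1/f\}$ is a nonnegative combination of indicators of initial segments, so

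$$c\sum_{v:\,M(v)\le1/f}Z_v\le c\sum_v\frac{Z_vF(v)}{M(v)}\le\sum_{v\in T}F(v).$$

The nodes with $M(v)\le1/f$ therefore contribute at most $(f^2/c)\sum_vF(v)$ to the expectation. Every other node contributes at most $f$. ∎

The second lemma is a rank analogue of the Donoho–Stark uncertainty principle [15], for bases built by a branching recursion.

Take a rooted tree of depth $k$ in which every internal vertex has $q$ children, and alphabets $B_1,\dots,B_k$ of size $q$. Each vertex $y$ of depth $i\ge1$ carries a vector $\psi^y\in\mathbb R^{B_i}$. If the path from the root to $y$ is $y_1,\dots,y_i=y$, put $\Psi_y=\psi^{y_1}\otimes\dots\otimes\psi^{y_i}$. Suppose that each internal vertex $t$, of depth $i-1$ say, has a number $\theta_t$ such that

$$\dim\{x\in\mathbb R^X:\ x\perp\psi^y\text{ for all children }y\notin\Gamma\}\le\theta_t|X||\Gamma|\tag{5}$$

for every $X\subseteq B_i$ and every set $\Gamma$ of children of $t$. Let $\omega(y)$ be the product of $\theta_t$ over the proper ancestors $t$ of $y$.

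**Lemma 2.** *For every $X\subseteq B_1\times\dots\times B_k$ and every set $\Gamma$ of leaves,*

$$\nu(X,\Gamma):=\dim\{x\in\mathbb R^X:\ x\perp\Psi_y\text{ for all leaves }y\notin\Gamma\}\le|X|\sum_{y\in\Gamma}\omega(y).$$

*Proof.* We use induction on $k$; the case $k=0$ is immediate. Let $X_a=\{w:wa\in X\}$. Number the letters of $B_k$ so that $|X_1|\ge\dots\ge|X_q|$.

For $t$ of depth $k-1$, let $\Gamma_t$ be its set of children in $\Gamma$. Let $n_t(a)$ be the left side of (5) for the letters $\{1,\dots,a\}$ and the set $\Gamma_t$. Put $\varepsilon_t(a)=n_t(a)-n_t(a-1)\in\{0,1\}$ and $\Gamma^a=\{t:\varepsilon_t(a)=1\}$.

Let $x=\sum_a x_a\otimes e_a$ belong to the space defining $\nu(X,\Gamma)$, and suppose $x_{a+1}=\dots=x_q=0$. The vector $(\langle x_s,\Psi_t\rangle)_s$ is supported on $\{1,\dots,a\}$ and is orthogonal to $\psi^y$ for the children $y\notin\Gamma_t$. If $\varepsilon_t(a)=0$, every such vector vanishes at $a$. Hence $x_a\perp\Psi_t$ for all $t\notin\Gamma^a$. Filtering the space by the last nonzero $x_a$ gives

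$$\nu(X,\Gamma)\le\sum_a\nu(X_a,\Gamma^a)\le\sum_t\omega(t)\sum_a|X_a|\,\varepsilon_t(a).$$

By (5), $\varepsilon_t(1)+\dots+\varepsilon_t(a)\le a\theta_t|\Gamma_t|$. Since $|X_a|$ is non-increasing, summation by parts bounds the inner sum by $\theta_t|\Gamma_t||X|$. ∎

One simple case of (5) will be used twice. Suppose that the vectors of the children of $t$ form a basis, and that each coordinate is nonzero in at least two of them. Then the left side of (5) is at most $\min\{|X|,|\Gamma|\}$, and it vanishes when $|X|=|\Gamma|=1$. So we may take

$$\theta_t=1/2.\tag{6}$$

Now let the nodes in generation $g$ be the words of length $g$ in an alphabet of $K$ letters. Give each letter a number $m(a)\in[1,K]$, at least one of them equal to $1$, and let $\bar m$ be their mean. Let $M_j(v)$ be the product of $m$ over the last $j$ letters of $v$. For an integer $q\ge2$, consider the following conditions, required for all $1\le j\le g$ with fixed constants $c,C>0$.

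- **(A)** If $|\Lambda|\le cq^j$, then $r_\Lambda(X)\ge c\sum_{v\in X}1/M_j(v)$ for every $X$.
- **(B)** There is a set $\Lambda_j$ of at most $Cq^j$ eigenvalues such that $r_{\Lambda_j}(X)\le\sum_{v\in X}1/M_j(v)$ for every set of the form $X=\{v:M_j(v)\ge t\}$.

**Proposition 1.** *Assume (A) and (B). If $\bar m\le q$, then $n_D(f)=O(f^2)$. If $\bar m>q$, then*

$$n_D(f)\asymp\frac{f^\alpha}{\sqrt{\ln(1/f)}},\tag{7}$$

*where $\alpha\in(1,2)$ is the unique solution of $\sum_a m(a)^{\alpha-1}=Kq$.*

*Proof.* Regard $M_j$ as a random variable by choosing the letters uniformly. Given $\Lambda$, take the least $j\ge1$ with $|\Lambda|\le cq^j$, so that $|\Lambda|\asymp q^j$. If $j\le g$, apply (A) and Lemma 1. If $j>g$, use $\kappa_\Lambda(T)\le|T|$ and $q^{-g}\le f$. This gives

$$n_D(f)=O\Big(f^2+f\sup_{j\ge1}q^{-j}\,\mathbb E\min\{1,fM_j\}\Big).\tag{8}$$

As $\mathbb EM_j=\bar m^j$, the case $\bar m\le q$ follows.

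Let $\bar m>q$. For $X=\{v:M_j(v)\ge2/f\}$, condition (B) gives

$$\kappa_{\Lambda_j}(T)\ge|T\cap X|-r_{\Lambda_j}(X)\ge|T\cap X|-f|X|/2.$$

Consequently,

$$n_D(f)\ge\frac f{2C}\,q^{-j}\,\mathbb P(fM_j\ge2)\qquad(1\le j\le g).\tag{9}$$

The mean of $m(a)^{\alpha-1}$ increases strictly from $1$ to $\bar m$ as $\alpha$ runs from $1$ to $2$, so $\alpha$ is well defined. Let $\mathbb E^*$ refer to independent letters with probabilities $m(a)^{\alpha-1}/(Kq)$. Put $L=\ln(1/f)$ and $S_j=\ln M_j-L$. For every function $F$,

$$q^{-j}\,\mathbb EF(fM_j)=f^{\alpha-1}\,\mathbb E^*\big[e^{(1-\alpha)S_j}F(e^{S_j})\big].\tag{10}$$

Under the new law, $\ln M_j$ is a sum of $j$ independent copies of a bounded nonconstant variable with mean $\mu>0$. By the Berry–Esseen theorem, its distribution function is uniformly within $O(j^{-1/2})$ of the Gaussian one with the same mean and variance. In particular, every unit interval has probability $O(j^{-1/2})$.

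For $F(z)=\min\{1,z\}$, the bracket in (10) is at most $e^{-\gamma|S_j|}$, where $\gamma=\min\{\alpha-1,2-\alpha\}>0$. Its expectation is thus $O(j^{-1/2})$, which is $O(L^{-1/2})$ when $j\ge L/(2\ln K)$. For smaller $j$ we have $S_j\le-L/2$, and the expectation is at most $e^{-\gamma L/2}$. With (8), this proves the upper bound.

For the lower bound take $j=\lceil L/\mu\rceil$, so that $S_j$ has bounded mean. For a sufficiently large constant $R$, and then for all large $j$, the Gaussian mass of $[\ln2,R]$ is at least twice the Berry–Esseen error for that interval. Hence $S_j\in[\ln2,R]$ with probability at least a constant times $L^{-1/2}$. Equations (9) and (10) complete the proof. ∎

## 3 Deterministic scale-free networks

The DSFN $D_{b,g}$, $b\ge2$, consists of $b+1$ copies of $D_{b,g-1}$, with the hub of one copy linked to the rim nodes of the others [4,5]. Its nodes are the words of length $g$ in $\{0,1,\dots,b\}$. For every $l\ge1$, the node $u0^l$ is linked to all nodes $uv$ with $v\in\{1,\dots,b\}^l$. We give these links an arbitrary real weight $w_l\ne0$. We shall verify (A) and (B) with

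$$K=b+1,\qquad q=2,\qquad m(0)=1,\qquad m(1)=\dots=m(b)=b.$$

The unweighted spectrum was studied by Iguchi and Yamada [16]. We derive the eigenvectors in the form needed here.

The *type* of a word is obtained by replacing each nonzero letter with $*$. For a prefix $u$ of length $g-k$ and $\tau\in\{0,*\}^k$, the *class* $[u,\tau]$ consists of the nodes $uw$ with $w$ of type $\tau$. Let $e_{u,\tau}$ be its indicator, normalized to unit length. The links among the nodes with prefix $u$ act on these $2^k$ vectors by a matrix $Q_k$. This matrix joins the types $\sigma0^l$ and $\sigma{*}^l$ with weight $c_{l-1}=w_lb^{l/2}$.

Now let $u$ have length $g-k-1$, let $\eta_1+\dots+\eta_b=0$, and let $Q_k\xi=\lambda\xi$. Then

$$x=\sum_{i=1}^b\sum_\tau\eta_i\,\xi(\tau)\,e_{ui,\tau}\tag{11}$$

satisfies $Ax=\lambda x$. Indeed, an outside node linked to one of the blocks $u1,\dots,ub$ is linked, with equal weights, to exactly the classes $[ui,{*}^k]$, $1\le i\le b$, and these contributions cancel. Likewise, an eigenvector $\xi$ of $Q_g$ gives the eigenvector $\sum_\tau\xi(\tau)e_{\emptyset,\tau}$.

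Let $V_k$ be the span of all $e_{u,\tau}$ with $|\tau|=k$. Then $V_0=\mathbb R^N$, and the vectors (11) span the orthogonal complement of $V_{k+1}$ in $V_k$. Take for $\Lambda_j$ the eigenvalues of $Q_0,\dots,Q_{j-1}$, of which there are fewer than $2^j$. Then $E_{\Lambda_j}^\perp\subseteq V_j$, so $r_{\Lambda_j}(X)$ is at most the number of classes with $|\tau|=j$ that meet $X$. The class of $v$ has $M_j(v)$ nodes. This proves (B).

To prove (A), note that $Q_{k+1}$ consists of two copies of $Q_k$ and a link of weight $c_k$ between $0^{k+1}$ and ${*}^{k+1}$. Also, $Q_k$ is invariant under the exchange $\tau\mapsto\bar\tau$ of $0$ and $*$. Starting from $y_0=\lambda$ and $\xi_0=1$, define

$$y_{i+1}=y_i-\frac{c_i^2}{y_i},\qquad \xi_{i+1}(0\tau)=\xi_i(\tau),\qquad \xi_{i+1}({*}\tau)=\frac{c_i}{y_i}\,\xi_i(\bar\tau).\tag{12}$$

Induction gives $\xi_k(0^k)=1$ and $(\lambda-Q_k)\xi_k=y_ke_{0^k}$.

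Every real value of $y_{i+1}$ arises from two distinct nonzero real values of $y_i$. Solving backwards from $y_k=0$ therefore produces a binary tree whose leaves are the $2^k$ distinct eigenvalues of $Q_k$. After a relabelling of the types that does not depend on $\lambda$, the eigenvector is

$$\xi_k=(1,c_{k-1}/y_{k-1})\otimes\dots\otimes(1,c_0/y_0).$$

Lemma 2 applies with (6), so every leaf has $\omega=2^{-k}$. For any set $Y$ of types, it gives

$$\operatorname{rank}\big(\xi_k(\tau)\big)_{\lambda\notin\Lambda,\ \tau\in Y}\ge|Y|\big(1-2^{-k}|\Lambda|\big),\tag{13}$$

where $\lambda$ runs over the eigenvalues of $Q_k$ outside $\Lambda$.

Suppose $|\Lambda|\le2^{j-1}$, and divide the nodes into groups. If $v$ has a nonzero letter among its first $g-j$ letters, write $v=uiw$, where $i$ is the last such letter, and put $v$ in group $u$. The other nodes form the top group. To group $u$ assign the eigenvectors (11) with prefix $u$ and $\lambda\notin\Lambda$. To the top group assign the eigenvectors coming from $Q_g$ with $\lambda\notin\Lambda$.

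The vectors assigned to group $u$ are supported on that group and on groups with longer prefixes. The matrix of all assigned vectors, restricted to $X$, is thus block triangular. Its rank is at least the sum of the ranks of its diagonal blocks, and at most $r_\Lambda(X)$.

Let $s$ be the sum of $1/M_j(v)$ over the nodes of $X$ in group $u$. Some letter $i$ accounts for at least $s/b$ of this sum. In this group all letters of $w$ before the last $j$ are zero, so the class of $v=uiw$ with prefix $ui$ has $M_j(v)$ nodes. The nodes of $X$ with this letter $i$ therefore meet at least $s/b$ types. Choosing $\eta_i\ne0$ and using (13) with $k\ge j$, we see that the diagonal block has rank at least $s/(2b)$. The top group is handled in the same way, without the choice of $i$. Summing over groups proves (A) with $c=1/(2b)$.

Here $\bar m=(1+b^2)/(1+b)$, which exceeds $2$ exactly when $b\ge3$. The equation for $\alpha$ is $1+b^\alpha=2(b+1)$. For $b=2$, the $N/3$ vectors $e_{u1}-e_{u2}$ lie in the kernel of $A$ and have disjoint supports, so $n_D(f)\ge f^2/3$. Proposition 1 now yields the following.

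**Theorem 1.** *For $D_{b,g}$, unweighted or with any nonzero weights $w_l$,*

$$n_D(f)\asymp\begin{cases}f^2,&b=2,\\[2pt] f^{\ln(2b+1)/\ln b}\big/\sqrt{\ln(1/f)},&b\ge3.\end{cases}$$

For example, the exponent is about $1.771$ for $b=3$ and $1.585$ for $b=4$. It tends to $1$ as $b$ grows.

## 4 Hierarchical products

Let $H$ be a real symmetric $K\times K$ matrix, $K\ge2$, whose off-diagonal entries are nonnegative and define a connected graph. Fix a root $o$. In each generation, every existing node becomes the root of a new copy of this generator:

$$A_0=(0),\qquad A_g=A_{g-1}\otimes e_oe_o^{\mathrm T}+I\otimes H.\tag{14}$$

This is the iterated rooted, or hierarchical, product [17,18]. The diagonal of $H$ is arbitrary, so Laplacian dynamics is included. The nodes are words of length $g$, and the letters are the nodes of $H$.

Let $W=\operatorname{span}\{H^ne_o:n\ge0\}$ and $q=\dim W$. Let $p_a$ be the projection of $e_a$ onto $W$. Connectedness and positivity give $q\ge2$ and $p_a\ne0$. Write $\rho(F)$ for the rank of $\{p_a:a\in F\}$, and call a set of $q$ letters of rank $q$ a *base*.

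The numbers $m(a)$ come from the principal partition of $\rho$ (see [19]). Put $F_0=\emptyset$. Until all letters are used, choose $F_i\supsetneq F_{i-1}$, as large as possible, to maximize

$$\frac{|F_i|-|F_{i-1}|}{\rho(F_i)-\rho(F_{i-1})},\tag{15}$$

and let $m(a)$ be this maximum for $a\in F_i\setminus F_{i-1}$. A maximizer contains every letter whose vector lies in its span, so the denominators are positive. The maxima lie in $[1,K]$ and do not increase with $i$. If $W$ consists of the functions constant on the cells of a partition, then $m(a)$ is simply the size of the cell containing $a$.

By submodularity and maximality,

$$\rho(F)\ge\sum_i\big[\rho(F_{i-1}\cup(F\cap F_i))-\rho(F_{i-1})\big]\ge\sum_{a\in F}\frac1{m(a)},$$

with equality for the whole alphabet. Edmonds' theorem [20] states that nonnegative vectors satisfying these conditions are convex combinations of indicators of bases. Hence there is a random base $B$ with

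$$\mathbb P(a\in B)=1/m(a).\tag{16}$$

Call a letter *free* if some vector of $W^\perp$ is nonzero there. A letter that is not free occurs in no linear relation among the $p_a$. It therefore belongs to every base and has $m(a)=1$. The root is such a letter.

We next describe the eigenvectors, using the standard recursion for rooted products [17,18]. For real $t$, the matrix $H_t=H+te_oe_o^{\mathrm T}$ preserves $W$ and has cyclic vector $e_o$ there. It thus has $q$ distinct eigenvalues on $W$, which we call the *children* of $t$. Put

$$\chi(y)=\det(y-H|_W),\qquad \psi^y=\operatorname{adj}(y-H|_W)\,e_o,\qquad \chi_1(y)=\psi^y(o).$$

The polynomials $\chi$ and $\chi_1$ are coprime, because $\chi_1/\chi$ has $q$ distinct poles. The children of $t$ are the roots of $\chi-t\chi_1$. A child $y$ has $\chi_1(y)\ne0$, determines its parent as $t=\chi(y)/\chi_1(y)$, and satisfies $H_t\psi^y=y\psi^y$. The vectors $\psi^y$ of the children form an orthogonal basis of $W$.

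By (14), if $\xi$ is an eigenvector of $A_{g-1}$ with eigenvalue $t$, then $\xi\otimes\psi^y$ is an eigenvector of $A_g$ with eigenvalue $y$. Let $\eta\in W^\perp$ be an eigenvector of $H$ with eigenvalue $\sigma$, so that $\eta(o)=0$. In the notation of Lemma 2, every depth-$k$ descendant $\lambda$ of $\sigma$ has the eigenvectors

$$e_u\otimes\eta\otimes\Psi_\lambda,\qquad|u|=g-k-1.\tag{17}$$

The depth-$g$ descendants $\lambda$ of $0$ have the eigenvectors $\Psi_\lambda$.

For fixed $k$, the vectors (17) span $\mathbb R^{K^{g-k-1}}\otimes W^\perp\otimes W^{\otimes k}$. Let $\Lambda_j$ consist of their eigenvalues for $k<j$. Then $|\Lambda_j|\le Kq^j$ and

$$E_{\Lambda_j}^\perp\subseteq\mathbb R^{K^{g-j}}\otimes W^{\otimes j}.$$

Choose a basis of $W$ adapted to the nested spaces $\operatorname{span}\{p_a:a\in F_i\}$. Give each vector added at step $i$ the value (15). Then $p_a$ is a combination of basis vectors of value at least $m(a)$. Hence the products $p_{a_1}\otimes\dots\otimes p_{a_j}$ with $\prod m(a_i)\ge t$ lie in the span of the product basis vectors whose values multiply to at least $t$. By (15), the number of these basis vectors is the sum of $1/\prod m(a_i)$ over the same words. This proves (B).

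For (A), we apply Lemma 2 to the vectors $\psi^y$ restricted to bases. The restrictions for the children of $t$ form a basis, since restriction to a base is injective on $W$. No $p_a$ is an eigenvector of $H_t$: for $a\ne o$ we have $p_a(o)=0\ne\psi^y(o)$, and $p_o=e_o$ is cyclic. Thus $\psi^y(a)=\langle\psi^y,p_a\rangle$ is nonzero for at least two children, and (6) holds for every $t$.

Outside a finite set $S$ of values of $t$, we can improve this to $\theta_t=1/q$. To see this, treat $t$ as an indeterminate. The polynomial $\chi-t\chi_1$ is linear in $t$ with coprime coefficients, so it is irreducible over $\mathbb R(t)$. Its Galois group is therefore transitive on its roots $y_1,\dots,y_q$. These roots are integral over $\mathbb R[t]$. Evaluation at any real $t$ extends to a homomorphism sending them to the children of that value. In particular, the matrix $(\psi^{y_i}(a))$ is invertible on each base.

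Given a subset $X$ of a base, choose $|X|$ roots that give a nonzero minor with $X$. All Galois conjugates of this set of roots also give nonzero minors. By averaging over the group, some conjugate meets a prescribed set $\Gamma$ of roots in at most $|X||\Gamma|/q$ elements. This is (5) with $\theta_t=1/q$. Finally, the product of the squares of all nonzero minors of $(\psi^{y_i}(a))$ is Galois invariant and integral, so it is a nonzero polynomial in $t$. Let $S$ be its set of real zeros. Outside $S$, all these minors remain nonzero, as required.

Now take the tree of descendants of any real number, to depth $k$. Use $\theta_t=1/2$ on $S$ and $\theta_t=1/q$ elsewhere. Vertices of equal depth are distinct numbers, so at most $|S|$ of them lie in $S$. A vertex of depth $i$ has $\omega\le2^{-i}$, and passing from a vertex outside $S$ to its children preserves the total of $\omega$. So the leaves whose last proper ancestor in $S$ has depth $i$ carry total weight at most $|S|q2^{-i-1}$.

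Fix $i_0\ge0$ with $|S|q2^{-i_0}\le1/4$. The leaves with such an ancestor at depth at least $i_0$ carry total weight at most $1/4$. Every other leaf has $\omega\le q^{i_0-k}$. Thus, if $|\Lambda|\le q^{k-i_0}/4$, the leaves in $\Lambda$ have total weight at most $1/2$.

For a set $Y$ of words of length $k$, apply Lemma 2 to $Y\cap(B_1\times\dots\times B_k)$, where the $B_i$ are independent bases distributed as in (16). Taking expectations gives

$$\operatorname{rank}\big(\Psi_\lambda(w)\big)_{\lambda\notin\Lambda,\ w\in Y}\ge\frac12\sum_{w\in Y}\frac1{M_k(w)}.\tag{18}$$

Suppose $|\Lambda|\le q^{j-i_0}/4$, and group the nodes as in Section 3. A node $v=uaw$ belongs to group $u$ if $a$ is the last free letter among its first $g-j$ letters. Nodes without such a letter form the top group. Assign to group $u$ the vectors (17) with prefix $u$, and to the top group the vectors $\Psi_\lambda$, always with $\lambda\notin\Lambda$. Since $\eta$ is supported on free letters, the resulting matrix is again block triangular.

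In group $u$, choose a letter $a$ accounting for at least a fraction $1/K$ of the sum of $1/M_j(v)$ over the nodes of $X$ in that group. Choose an eigenvector $\eta\in W^\perp$ with $\eta(a)\ne0$. The letters of $w$ before the last $j$ are not free, so $M_k(w)=M_j(v)$. By (18), the diagonal block has rank at least $1/(2K)$ times that sum. Inequality (18) applies directly to the top group. This proves (A).

If two of the vectors $p_a$ are proportional, then $W^\perp$ contains a vector $\eta$ supported on two letters. The $N/K$ vectors $e_u\otimes\eta$ lie in $E_{\Lambda_1}$, and $|\Lambda_1|\le K$. Hence $n_D(f)\ge f^2/K^2$. We have proved the following.

**Theorem 2.** *Let $H$ be a connected rooted generator with $K\ge2$ nodes and positive link weights, and let $A_g$ be given by (14). If $\bar m>q$, then*

$$n_D(f)\asymp\frac{f^\alpha}{\sqrt{\ln(1/f)}},\qquad\text{where}\quad\frac1K\sum_a m(a)^{\alpha-1}=q,\quad1<\alpha<2.$$

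*If $\bar m\le q$, then $n_D(f)=O(f^2)$, and this order is attained whenever two of the vectors $p_a$ are proportional.*

For example, take layers of sizes $m_1=1,m_2,\dots,m_q$, with the root as first layer and consecutive layers completely joined. Then $W$ consists of the functions constant on layers, and the equation becomes $\sum_i m_i^\alpha=q\sum_i m_i$. Choose $m_2=\dots=m_q=m$ and $q=\lceil m^\beta\rceil$, with $0<\beta<1$. Then $\alpha\to1+\beta$ as $m\to\infty$. The exponents of unweighted networks are therefore dense in $(1,2)$.

## 5 Cayley trees

In the Cayley tree $C_{b,g}$, $b\ge3$, the central node has $b$ children and every other internal node has $d=b-1$ children. All leaves lie at distance $g$ from the centre. We measure height from the leaves. At most $Nd^{-j}$ nodes have height $j$, and at most $2Nd^{-j}$ have height at least $j$.

We use the familiar antisymmetric modes of dendrimers (see [21]). Take a node $v$ of height $j$, $1\le j<g$, and numbers $\eta_1,\dots,\eta_d$ with sum zero. On the nodes of height $h$ in the $i$th branch below $v$, put

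$$x=\eta_i\,d^{h/2}\sin\frac{\pi k(h+1)}{j+1},\qquad0\le h<j,\quad1\le k\le j,\tag{19}$$

and put $x=0$ elsewhere. Substitution shows that $x$ is an eigenvector with eigenvalue $2\sqrt d\cos(\pi k/(j+1))$.

Call the reduced denominator of $k/(j+1)$ the *order* of this eigenvalue. There are $\varphi(n)$ eigenvalues of order $n$, where $\varphi$ is Euler's function. We use Mertens' estimate $\sum_{n\le J}\varphi(n)\sim3J^2/\pi^2$ [22]. Put $J=\log_d(1/f)$ and assume $g\ge2J$.

For the lower bound, take $j=\lceil J+2\log_dJ\rceil$, and let $\Lambda$ contain all eigenvalues of orders $2,\dots,j+1$. Consider the vectors that vanish at heights at least $j$ and sum to zero on each level below each node of height $j$. On each level, such a vector is a sum of differences between sibling branches. It is therefore a combination of the modes (19) based at heights at most $j$, and lies in $E_\Lambda$. These vectors form a space of codimension at most $(j+2)Nd^{-j}=o(fN)$. Thus

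$$\mathbb E\kappa_\Lambda(T)\ge(1-o(1))fN,\qquad|\Lambda|\sim3J^2/\pi^2.$$

For the upper bound, let $\Theta$ contain all eigenvalues of order $j+1$ with

$$3\log_dJ\le j\le J-3\log_dJ.$$

Again $|\Theta|\sim3J^2/\pi^2$. A set $\Lambda\supseteq\Theta$ contributes at most $f/|\Theta|$ to (3).

Any other $\Lambda$ misses an eigenvalue of such an order $j+1$. For that eigenvalue $\gcd(k,j+1)=1$, so none of the sines in (19) vanishes. Suppose that a node $w$ of height less than $j$ is the only target below its ancestor of height $j$. A vector in $E_\Lambda\cap\mathbb R^T$ is orthogonal to a mode (19) that is nonzero at $w$ and zero at every other target. It must vanish at $w$. A subtree of height $j$ has at most $2d^j$ nodes, so

$$\frac{\mathbb E\kappa_\Lambda(T)}N\le2fd^{-j}+2f^2d^j\le\frac{4f}{J^3}.$$

This is negligible compared with $f/J^2$, and the two bounds agree.

**Theorem 3.** *For the unweighted Cayley trees $C_{b,g}$ with fixed $b\ge3$,*

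$$n_D(f)=\Big(\frac{\pi^2}3+o(1)\Big)\frac f{\log_{b-1}^2(1/f)}$$

*as $f\to0$, uniformly for $g\ge2\log_{b-1}(1/f)$.*

## 6 Discussion and conclusions

Full control of DSFNs and Cayley trees is governed by the eigenvalue $0$, for all nonzero link weights [4]. To compare this with target control, give the links of either network arbitrary nonzero weights, let $g\ge2$, and write $\kappa_0=\kappa_{\{0\}}$.

Choose a neighbour $z(v)$ of each node $v$. In the Cayley tree any choice will do. In the DSFN take $z(ui)=u0$ for $i\ne0$, and $z(u0)=u1$. There each node is chosen at most $b$ times, and there are at most $bN$ links. In both cases $\sum_v\deg z(v)\le2b^2N$.

If $v$ is the only target adjacent to $z(v)$, then every kernel vector supported on $T$ vanishes at $v$. Hence $\mathbb E\kappa_0(T)\le2b^2f^2N$. Conversely, both networks contain a number proportional to $N$ of disjoint pairs of degree-one nodes with a common neighbour. These are sibling leaves in the tree, and the pairs $u01,u02$ in the DSFN. Each pair supports a kernel vector. Therefore

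$$\mathbb E\kappa_0(T)\asymp f^2N\tag{20}$$

for all nonzero weights. In Theorem 3, and in Theorem 1 with $b\ge3$, the eigenvalue $0$ thus explains a vanishing fraction of the inputs as $f\to0$.

For generic weights it explains essentially all of them, as one expects from the structural theory [8]. Let $\ell$ be the size of a maximum matching. Both networks are bipartite, so their characteristic polynomial is $\lambda^{N-2\ell}P(\lambda)$, where the coefficients of $P$ are polynomials in the weights. The discriminant of $P$ is nonzero when a maximum matching has distinct positive weights and all other weights vanish. It is therefore nonzero for almost all weights, and then every nonzero eigenvalue is simple. In that case $\kappa_\Lambda\le|\Lambda|$ if $0\notin\Lambda$, and $\kappa_\Lambda\le\kappa_0+|\Lambda|-1$ if $0\in\Lambda$. Equations (2), (3) and (20) give the following.

**Proposition 2.** *For Lebesgue-almost every choice of link weights on $D_{b,g}$ or $C_{b,g}$, $g\ge2$, we have $N_D(T)=\max\{1,\kappa_0(T)\}$ for every nonempty $T$, and $n_D(f)\asymp f^2$.*

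For $b\ge3$, an arbitrarily small generic perturbation of the unit weights thus leaves the cost of full control unchanged. Yet it lowers the cost of target control by a factor that diverges as $f\to0$. The robustness found in reference [4] is a property of full control.

In summary, the exponent in (7) balances two growth rates. As one passes to larger blocks, more targets become linearly dependent when seen from outside the block, at a rate set by the numbers $m(a)$. At the same time, each input can act through more distinct eigenvalues, at the rate $q$. In Cayley trees the number of eigenvalues grows only quadratically with the height, and the saving over a cost proportional to $f$ is only a squared logarithm.

Some questions remain. Theorems 1 and 2 give orders of magnitude and not leading constants. For generators with $\bar m\le q$ and no proportional pair of vectors $p_a$, we have proved only the upper bound $O(f^2)$. Finally, our results count inputs that may be shared among nodes; they do not determine the optimum when each input acts on a single node.
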